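# Jensen with Tangents: A Short Proof for Schedule-Free with Any Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2025) proved a last-iterate bound for `schedule-free` SGD on convex problems under an arbitrary learning rate schedule. We give a short, self-contained proof of this theorem. Along a `schedule-free` trajectory, Jensen's inequality remains true when the loss is replaced by its tangents at the query points. We deduce this from the order of four points on a segment, with no calculation involving the momentum parameter. The textbook SGD argument then finishes the proof, for all momentum sequences in $[0,1]$ at once. The same inequality gives short proofs of that paper's rates for the warmup-stable-decay (`wsd`) schedule and for the Polyak learning rate.

## 1 Introduction

The `schedule-free` method of Defazio et al. (2024) takes gradient steps along one sequence, returns a running average of that sequence, and queries gradients between the two. The main theorem of Anonymous (2025, Theorem 2.1) says that, if the averaging weights are proportional to the learning rates, the output obeys essentially the classical bound for averaged SGD.

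The momentum parameter is absent from this bound. Yet the proofs we know of rewrite the updates using the ratio $\beta/(1-\beta)$ and carry it through a calculation, at the end of which it is discarded. We give a proof that needs one fact about momentum: the query point lies between the average and the SGD iterate. The complete argument is in Appendices A.1 and A.2, and it relies on no outside result.

### 1.1 The Method and the Setting

Let $f(x)=\mathbb E[f_\zeta(x)]$ be a convex function on $\mathbb R^d$ with a minimizer $x_\star$. Fix $z_{-1}=x_0$ and put $D:=\|x_0-x_\star\|$. Given independent samples $\zeta_0,\zeta_1,\dots$, the method computes, for $t\ge0$,

$$y_t=(1-\beta_t)z_{t-1}+\beta_t x_t, \tag{1}$$

$$z_t=z_{t-1}-\gamma_t g_t,\qquad g_t:=\nabla f(y_t,\zeta_t), \tag{2}$$

$$x_{t+1}=(1-c_{t+1})x_t+c_{t+1}z_t. \tag{3}$$

Write $\mathbb E_t$ for expectation given $\zeta_0,\dots,\zeta_{t-1}$. The stochastic subgradients are unbiased, meaning that $\mathbb E_t[g_t]\in\partial f(y_t)$. The $G$-Lipschitz assumption has its usual stochastic meaning,

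$$\mathbb E\|g_t\|^2\le G^2. \tag{4}$$

This holds when every $f_\zeta$ is $G$-Lipschitz, and also when $g_t$ is an exact subgradient of a $G$-Lipschitz $f$. It is the hypothesis used in the last step of the original proof. A Lipschitz bound on the mean loss alone would not suffice (Appendix A.4).

Our main tool is the *tangent* at the query point,

$$\ell_t(u):=f(y_t)+\langle\mathbb E_t[g_t],\,u-y_t\rangle. \tag{5}$$

It is affine, it satisfies $\ell_t\le f$, and it agrees with $f$ at $y_t$.

### 1.2 Contributions and Background

**Schedule-free theory.** Defazio et al. (2024, Theorem 2) bound the error of `schedule-free` by the weighted regret of the $z_t$ sequence. Anonymous (2025) proves the same reduction in Lemmas A.1–A.2 and adds the standard SGD estimate (Zinkevich, 2003; Nemirovski et al., 2009). The reduction uses a second subgradient, taken at $x_t$, together with monotonicity of the subdifferential. The shorter derivations in Anonymous (2025, Appendix A.5), Defazio (2026) and Pethick et al. (2026, Lemma B.2) take the reduction as given.

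*Contributions.* We prove the reduction in a few lines, with no second subgradient, no monotonicity argument and no rearrangement of the updates. The idea is to check the desired inequality at $y_t$, where it is immediate, and let convexity carry it to $x_t$.

**Averaging and tangents.** For $\beta_t\equiv0$, the theorem is the classical bound for averaged SGD. For $\beta_t\equiv1$, the method is primal averaging, analyzed by Nesterov & Shikhman (2015) and Cutkosky (2019). Splitting a tangent over a convex combination and bounding one piece by $f$ is a standard step for accelerated methods (Tseng, 2008; Lan, 2012), and we borrow it.

The closest argument to ours is in the Polyak analysis of Anonymous (2025, Lemmas B.3–B.4); see also Oikonomou et al. (2026). It observes that $x_t$ is a convex combination of $x_{t-1}$ and $y_t$, computes the coefficients, and matches them against a Bregman identity. For $\beta<1$, our one-step inequality (14) is implicit in that calculation.

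*Contributions.* We show that neither the coefficients nor the Bregman identity are needed. The resulting argument treats all weights and all $\beta_t\in[0,1]$ without separate cases.

**Polyak stepsize.** Building on Polyak (1987) and Gower et al. (2025), Anonymous (2025, Theorem 3.2) obtains an anytime rate for `schedule-free` with a Polyak learning rate, through four auxiliary lemmas. Defazio (2026) interprets the numerator of this learning rate through a first-order approximation of the loss at $z_{t-1}$. This is the sampled version of $\ell_t(z_{t-1})$.

*Contributions.* We derive the anytime rate from the same single lemma. The proof also covers varying momentum, $\beta_t=1$ and a finite cap on the learning rate.

## 2 Convergence Analysis and Consequences

We first state the theorem, whose proof is in Appendix A.

**Theorem 2.1.** Let $f$ be convex, and let the iterates (1)–(3) satisfy (4). Take any deterministic sequences $\gamma_t>0$ and $\beta_t\in[0,1]$, and set

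$$c_t=\frac{\gamma_t}{\sum_{i=0}^t\gamma_i}. \tag{6}$$

Then, for every $T\ge0$,

$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{D^2+G^2\sum_{t=0}^T\gamma_t^2}{2\sum_{t=0}^T\gamma_t}. \tag{7}$$

Theorem 2.1 of Anonymous (2025) is this bound with the nonnegative term $\gamma_0(f(x_0)-f(x_\star))/\sum_{t=0}^T\gamma_t$ added on the right, so it follows in full. The removal of that term is not new: it also follows from the theorem of Defazio et al. (2024).

### 2.1 Why the Proof Is Simpler

Under (6), $x_T$ is the average of $z_{-1},\dots,z_{T-1}$ with weights $\gamma_0,\dots,\gamma_T$. Jensen's inequality bounds $f(x_T)$ by the weighted average of the values $f(z_{t-1})$. The SGD estimate, however, controls only the smaller values $\ell_t(z_{t-1})$. Lemma A.1 says that the average of these smaller values is still an upper bound. The reason is that the points

$$x_{t-1},\qquad x_t,\qquad y_t,\qquad z_{t-1}$$

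lie on a segment in this order.

The table compares the work per iteration with the two arguments in Anonymous (2025). Uses of convexity include the comparison with $x_\star$.

| | Their proof of Theorem 2.1 | Their Polyak analysis | This paper |
|---|---|---|---|
| Subgradients taken at | $x_t$ and $y_t$ | $y_t$ | $y_t$ |
| Uses of convexity | 5 | 3 | 3 |
| Rearranges (1) and (3) | yes | yes | no |
| Momentum coefficients tracked | $\frac{\beta}{1-\beta}$ | $\frac{\beta}{1-\beta}$ and $(1-\beta)(\frac1{c_t}-1)$ | none |
| Further tool | monotonicity of $\partial f$ | Bregman identity | none |
| $\beta=1$ | needs a separate case | excluded | included |

### 2.2 Application to the `wsd` Schedule

Write $\gamma_t=\gamma\eta_t$. For integers $0\le T_w\le T_c\le T$, the `wsd` schedule is

$$\eta_t=\begin{cases}\frac{t+1}{T_w+1},&0\le t\le T_w,\\[2pt] 1,&T_w<t\le T_c,\\[2pt] \frac{T-t+1}{T-T_c+1},&T_c<t\le T.\end{cases} \tag{8}$$

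**Corollary 2.2.** In Theorem 2.1, suppose that $D,G>0$, and use (8) with $\gamma=D\big/\big(G\sqrt{\sum_{t=0}^T\eta_t^2}\big)$. Then

$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{\sqrt2\,DG}{\sqrt{T+T_c-T_w+2}}. \tag{9}$$

This implies Corollary 2.3 of Anonymous (2025), which has the larger constant $2\sqrt{2/3}$ and an additional term. The proof is in Appendix A.3.

## 3 The Polyak Learning Rate

Suppose now that every $f_\zeta$ is convex, that $\nabla f(x,\zeta)\in\partial f_\zeta(x)$, and that the values $f_\zeta(x_\star)$ are available. For a cap $\gamma_{\max}\in(0,\infty]$, set

$$a_t:=f_{\zeta_t}(y_t)+\langle g_t,z_{t-1}-y_t\rangle-f_{\zeta_t}(x_\star),\qquad \gamma_t:=\min\Big\{\gamma_{\max},\frac{(a_t)_+}{\|g_t\|^2}\Big\}, \tag{10}$$

with $\gamma_t:=0$ if $g_t=0$. Since $z_{t-1}-y_t=\beta_t(z_{t-1}-x_t)$, this is the `schedulep` rule of Anonymous (2025, Algorithm 1).

**Theorem 3.1.** Run (1)–(3) with the learning rate (10), with $c_t=1/(t+1)$, and with any deterministic $\beta_t\in[0,1]$. Let $B:=\{x:\|x-x_\star\|\le D\}$, and suppose that $G^2:=\sup_{x\in B}\mathbb E\|\nabla f(x,\zeta)\|^2$ is finite. Then, for every $T\ge0$,

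$$\mathbb E[f(x_T)-f(x_\star)]\le\inf_{0<\alpha<\gamma_{\max}}\Big(\frac{D^2}{2\alpha(T+1)}+\frac{\alpha G^2}{2}\Big). \tag{11}$$

For $\gamma_{\max}=\infty$, the right-hand side equals $DG/\sqrt{T+1}$.

Theorem 3.2 of Anonymous (2025) is the case $\gamma_{\max}=\infty$ and $\beta_t\equiv\beta<1$. With a finite cap, (11) gives the same rate as soon as $\gamma_{\max}G\sqrt{T+1}\ge D$. The proof is in Appendix B.

## 4 Conclusion and Limitations

The convex analysis of `schedule-free` is that of averaged SGD, with Jensen's inequality replaced by its tangent version. This one change handles arbitrary schedules, arbitrary momentum and the Polyak learning rate.

Our contribution is the proof. Apart from the small refinements noted above, the rates were known. The argument does not track the Bregman remainder terms kept in some earlier calculations, which neither theorem needs. Like the original, Theorem 2.1 requires the weights (6), so it does not cover the weights proportional to $\gamma_t^2$ used in practice.

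## A Proofs for General Schedules

### A.1 Auxiliary Lemma

**Lemma A.1 (Jensen with tangents).** Let $w_t>0$, $W_t:=\sum_{i=0}^t w_i$ and $c_t=w_t/W_t$. Whatever the learning rates, the iterates satisfy

$$W_T\,f(x_T)\le\sum_{t=0}^T w_t\,\ell_t(z_{t-1}). \tag{12}$$

*Proof.* Fix $t\ge1$ and consider, for $s\in[0,1]$, the inequality

$$f\big((1-s)x_{t-1}+s z_{t-1}\big)\le(1-s)f(x_{t-1})+s\,\ell_t(z_{t-1}). \tag{13}$$

The point on the left is $x_t$ at $s=c_t$. Since $y_t$ lies between $x_t$ and $z_{t-1}$, the point is $y_t$ at some $s=b\in[c_t,1]$.

Inequality (13) is trivial at $s=0$. It holds at $s=b$ because $\ell_t\le f$ and

$$f(y_t)=\ell_t(y_t)=(1-b)\,\ell_t(x_{t-1})+b\,\ell_t(z_{t-1}).$$

Its left side is convex in $s$ and its right side is affine, so it also holds at $s=c_t\in[0,b]$. Multiplying by $W_t$ gives

$$W_t f(x_t)\le W_{t-1}f(x_{t-1})+w_t\,\ell_t(z_{t-1}). \tag{14}$$

Now (12) follows by induction. The case $T=0$ is an equality, since $x_0=y_0=z_{-1}$. $\square$

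### A.2 Proof of Theorem 2.1

*Proof.* Take $w_t=\gamma_t$. Then

$$\begin{aligned}
W_T\,\mathbb E[f(x_T)-f(x_\star)]
&\le\sum_{t=0}^T\gamma_t\,\mathbb E[\ell_t(z_{t-1})-\ell_t(x_\star)] &&\text{by (12) and }\ell_t\le f\\
&=\sum_{t=0}^T\gamma_t\,\mathbb E\langle g_t,z_{t-1}-x_\star\rangle &&\text{by (5) and the tower rule}\\
&=\frac12\sum_{t=0}^T\mathbb E\big[\|z_{t-1}-x_\star\|^2-\|z_t-x_\star\|^2+\gamma_t^2\|g_t\|^2\big] &&\text{by (2)}\\
&\le\frac{D^2}{2}+\frac{G^2}{2}\sum_{t=0}^T\gamma_t^2 &&\text{by telescoping and (4).}
\end{aligned}$$

The expectations are finite because (4) makes every $g_t$, and hence every $z_t$, square integrable. Dividing by $W_T$ gives (7). $\square$

As in the original proof, $g_T$ and $z_T$ appear only in the analysis. Computing $x_T$ takes $T$ stochastic subgradients.

### A.3 Proof of Corollary 2.2

*Proof.* With the stated $\gamma$, the right side of (7) equals $DG\sqrt{\sum_t\eta_t^2}\big/\sum_t\eta_t$. Since $\eta_t^2\le\eta_t$, this is at most $DG/\sqrt{\sum_t\eta_t}$. Summing over the three phases of (8) gives

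$$\sum_{t=0}^T\eta_t=\frac{T_w+2}{2}+(T_c-T_w)+\frac{T-T_c}{2}=\frac{T+T_c-T_w+2}{2}.\qquad\square$$

### A.4 Comments on the Lipschitz Assumption

The original statement asks that $f$ be $G$-Lipschitz. With noisy gradients, this has to be understood as a bound on the stochastic subgradients, as in (4).

To see why, let $f_\zeta(x)=|x|+\zeta x$ on $\mathbb R$, where $\zeta=\pm M$ with equal probability. Then $f(x)=|x|$ is $1$-Lipschitz. Take $x_0=0$, $\nabla f(0,\zeta)=\zeta$, $T=1$ and $\gamma_0=\gamma_1=1$. We get $x_1=-\zeta_0/2$, so the error is $M/2$, which can be arbitrarily large. With $G=1$, both (7) and the original bound would equal $1/2$.

## B Proof for the Polyak Learning Rate

The Polyak rule minimizes a quadratic upper bound on the distance to $x_\star$, so in that bound it does at least as well as any constant learning rate. We combine this standard observation with Lemma A.1.

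*Proof of Theorem 3.1.* Convexity of $f_{\zeta_t}$ gives $a_t\le\langle g_t,z_{t-1}-x_\star\rangle$. The learning rate (10) minimizes $-2\gamma a_t+\gamma^2\|g_t\|^2$ over real $\gamma$ with $0\le\gamma\le\gamma_{\max}$. This includes the case $g_t=0$, where $a_t\le0$. Expanding (2), we obtain, for every $\alpha\in[0,\gamma_{\max})$,

$$\|z_t-x_\star\|^2-\|z_{t-1}-x_\star\|^2\le-2\gamma_ta_t+\gamma_t^2\|g_t\|^2\le-2\alpha a_t+\alpha^2\|g_t\|^2. \tag{15}$$

Taking $\alpha=0$ shows that every $z_t$ lies in $B$. The convex combinations $x_t$ and $y_t$ then lie in $B$ too, so $\mathbb E\|g_t\|^2\le G^2$. The variable $a_t$ is integrable, because the iterates are bounded and

$$\langle\nabla f(x_\star,\zeta_t),y_t-x_\star\rangle\le f_{\zeta_t}(y_t)-f_{\zeta_t}(x_\star)\le\langle g_t,y_t-x_\star\rangle.$$

By (5) and (10), $\mathbb E_t[a_t]=\ell_t(z_{t-1})-f(x_\star)$. Apply Lemma A.1 with $w_t=1$, and then sum (15) for a fixed $\alpha\in(0,\gamma_{\max})$:

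$$(T+1)\,\mathbb E[f(x_T)-f(x_\star)]\le\sum_{t=0}^T\mathbb E[a_t]\le\frac{D^2}{2\alpha}+\frac{\alpha(T+1)G^2}{2}.$$

Dividing by $T+1$ and taking the infimum over $\alpha$ gives (11). $\square$
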